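# A short convergence proof for the modified golden ratio algorithm for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Liu and Yang introduced a golden ratio algorithm with non-monotone stepsizes for equilibrium problems in Hilbert spaces. For a solvable problem whose bifunction is of Lipschitz type and is convex and subdifferentiable in the second argument, they proved two results. The iterates converge weakly if the bifunction is pseudomonotone and sequentially weakly upper semicontinuous in the first argument, and R-linearly if it is strongly pseudomonotone. After correcting a misprint in the algorithm, we give a short proof of both results on the whole range of parameters. It rests on one energy inequality, obtained by completing a single square, with no auxiliary parameter to tune. For pseudomonotone Lipschitz variational inequalities with an error bound, the same inequality gives an R-linear rate without a change of the stepsize rule.

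*Keywords:* equilibrium problem; golden ratio algorithm; pseudomonotone bifunction; weak convergence; R-linear convergence

*MSC 2020:* 47J25, 65K15, 90C33

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f\colon\mathcal H\times\mathcal H\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. The equilibrium problem [3] asks for a point $x^*\in C$ with

$$f(x^*,y)\ge 0\quad\forall\,y\in C. \tag{1.1}$$

Its solution set is written $\mathrm{EP}(f)$. Convex minimization, variational inequalities and Nash equilibria can all be put in this form.

Malitsky's golden ratio algorithm [7] for variational inequalities needs one proximal step per iteration. Vinh [10] carried it over to (1.1), where methods of this type read

$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n). \tag{1.2}$$

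Hieu [5] obtained a linear rate for a constant stepsize and a strongly pseudomonotone bifunction. Non-increasing adaptive stepsizes were studied by Hieu, Strodiot and Muu [6] and by Yang and Liu [11].

Yin, Liu and Yang [12] let $\delta_n$ vary and allowed $\lambda_n$ to increase. Their method has parameters $\mu\in(0,1)$ and $\theta\in(1/(2-\mu),1)$. Under the conditions listed in Section 3, they proved weak convergence [12, Theorem 3.1] and, for strongly pseudomonotone $f$, R-linear convergence [12, Theorem 3.3]. Their first proof expands the proximal inequalities into squared distances. This creates a term of the wrong sign, which is removed by a tuned Peter–Paul inequality and a comparison of several coefficient sequences. Their second proof follows [5], [6] in passing to a second-order recurrence and studying its characteristic roots.

We prove both theorems without these steps. We leave the cross term as an inner product and write it in terms of $v_n=y_{n+1}-x_n$ and $d_n=y_{n+1}-y_n$. The quadratic form that then governs the iteration is

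$$\theta\|v\|^2-2\langle v,d\rangle+(2-\mu)\|d\|^2=\theta\Big\|v-\frac d\theta\Big\|^2+\Big(2-\frac1\theta-\mu\Big)\|d\|^2. \tag{1.3}$$

It is positive definite exactly when $\theta>1/(2-\mu)$, which is the hypothesis of [12]. This has two consequences. The variation of $\lambda_n$ and $\delta_n$ becomes a negligible perturbation. Also, the decrease of the energy controls $v_n$, $d_n$ and $d_{n-1}$ together, so the linear rate follows from a triangle inequality.

The outline of the proof is due to Malitsky [7]: add two consecutive proximal inequalities, use an energy containing $\|y_n-y_{n-1}\|^2$, and, for a rate, bound the energy by its own decrease. Identifying cluster points from the energy inequality itself is taken from [6].

The closest recent analysis is that of Soe, Tam and Vetrivel [9, Lemma 2.2], for monotone variational inequalities in finite dimensions with constant $\delta_n$ and $\lambda_n$. They also keep the cross term as an inner product, but write it in terms of $v_n$ and $v_{n-1}$ and apply Young's inequality with auxiliary weights. For $\delta_n\equiv\delta\ge\sqrt2-1$ their stepsize bound is equivalent to the positivity of (1.3), and for $1/3<\delta<\sqrt2-1$ it is less restrictive. The case $\delta=1/2$ is treated in [1] and by Chang, Li and Yang [4], whose inequality (44) plays the role of (1.3). These works do not cover the algorithm of [12].

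Section 2 contains two standard facts. Section 3 states the algorithm and proves both theorems. Section 4, which is not needed for them, treats variational inequalities.

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is

(i) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(ii) *strongly pseudomonotone* on $C$ if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;

(iii) of *Lipschitz type* on $C$ if, for some $c_1,c_2>0$ and all $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

A convex function $g\colon C\to\mathbb R$ that has a subgradient at each point of $C$ is lower semicontinuous. Hence, for $\lambda>0$ and $x\in\mathcal H$, the function $\lambda g+\frac12\|\cdot-x\|^2$ has a unique minimizer on $C$, denoted by $\operatorname{prox}_{\lambda g}(x)$; see [2].

**Lemma 2.1** ([2]). *If $z=\operatorname{prox}_{\lambda g}(x)$, then $\langle z-x,z-y\rangle\le\lambda(g(y)-g(z))$ for all $y\in C$.*

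*Proof.* Compare the values of the minimized function at $z$ and at $z+t(y-z)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.2** (Opial [8]). *Let $\emptyset\ne S\subset\mathcal H$. Suppose that $\|x_n-u\|$ converges for each $u\in S$ and that every weak sequential cluster point of $\{x_n\}$ lies in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded. If $u$ and $u'$ are weak cluster points, then $\|x_n-u'\|^2-\|x_n-u\|^2$ converges, and hence so does $\langle x_n,u-u'\rangle$. Its limit equals both $\langle u,u-u'\rangle$ and $\langle u',u-u'\rangle$, so $u=u'$. □

## 3. Main part

As in [12], we assume throughout that $\mathrm{EP}(f)\neq\emptyset$, and we use the following conditions.

- (A1) $f$ is pseudomonotone on $C$.
- (A1′) $f$ is strongly pseudomonotone on $C$.
- (A2) $f$ is of Lipschitz type on $C$.
- (A3) Each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
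- (A4) If $z_n\rightharpoonup z$, then $\limsup_{n\to\infty}f(z_n,y)\le f(z,y)$ for every $y\in C$.

**Algorithm 3.1** ([12]).

*Step 0.* Take $\lambda_0=\lambda_1>0$, $x_0,y_0,y_1\in C$, $\mu\in(0,1)$, $\theta\in(1/(2-\mu),1)$, and numbers $p_n\ge0$ with $\sum p_n<\infty$. Put $n=1$.

*Step 1.* Put
$$\delta_n=\min\Big\{\frac12\Big(\sqrt{1+4\theta\lambda_n/\lambda_{n-1}}-1\Big),\,1\Big\}$$
and compute $x_n$ and $y_{n+1}$ by (1.2). Stop if $y_{n+1}=x_n=y_n$.

*Step 2.* With $\Delta_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$, put
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2)}{4\delta_n\Delta_n},\ \lambda_n+p_n\Big\}&\text{if }\Delta_n>0,\\[2mm] \lambda_n+p_n&\text{otherwise.}\end{cases}$$
Increase $n$ by one and go to Step 1.

**Remark 3.1.** In [12] the formula for $\delta_n$ is printed without the parentheses around $\sqrt{1+4\theta\lambda_n/\lambda_{n-1}}-1$. This is a misprint: read literally, it gives $\delta_1\le0$ for $\theta\le3/4$. The proof in [12], just before its formula (3.11), uses $\delta_n(1+\delta_n)=\theta\lambda_n/\lambda_{n-1}$ for large $n$, which corresponds to the formula above.

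If the algorithm stops, Lemma 2.1 shows that $y_n\in\mathrm{EP}(f)$. We therefore consider infinite sequences. Write

$$v_n=y_{n+1}-x_n,\qquad d_n=y_{n+1}-y_n.$$

The first equation of (1.2) gives

$$x_{n+1}=y_{n+1}-\delta_{n+1}v_n,\qquad v_n-d_n=y_n-x_n=\delta_nv_{n-1}. \tag{3.1}$$

**Lemma 3.1.** *Under* (A2) *and* (A3), *we have $\lambda_n\to\lambda>0$ and $\delta_n\to\delta\in(0,1)$, where $\delta(1+\delta)=\theta$. Moreover,*

$$\Delta_n\le\frac{\mu}{4\delta_n\lambda_{n+1}}\big(\|d_{n-1}\|^2+\|d_n\|^2\big). \tag{3.2}$$

*Proof.* Let $c=\max\{c_1,c_2\}$. By (A2) and $0<\delta_n\le1$, the quotient in Step 2 is at least $\mu/(4c)$. By induction, $\lambda_n\ge\min\{\lambda_1,\mu/(4c)\}$. The positive sequence $\lambda_n+\sum_{k\ge n}p_k$ is non-increasing, so $\lambda_n$ converges to some $\lambda>0$. Thus $\lambda_n/\lambda_{n-1}\to1$, which gives the limit of $\delta_n$. Inequality (3.2) follows from Step 2 if $\Delta_n>0$ and is trivial otherwise. □

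Put $\kappa=2-1/\theta$. The condition $\theta>1/(2-\mu)$ says that $\kappa>\mu$. Define

$$E_n(y)=\frac{\delta}{1-\delta}\|x_n-y\|^2+\frac\kappa2\|d_{n-1}\|^2,$$

$$R_n=\theta\Big\|v_n-\frac{d_n}\theta\Big\|^2+\frac{\kappa-\mu}2\big(\|d_{n-1}\|^2+\|d_n\|^2\big).$$

Since $\kappa>\mu$, there is a constant $K$, depending only on $\theta$ and $\mu$, such that

$$\|v_n\|+\|d_n\|+\|d_{n-1}\|\le K\sqrt{R_n}. \tag{3.3}$$

**Lemma 3.2.** *Under* (A2) *and* (A3), *there are an index $N$ and numbers $s_n\to2\delta\lambda>0$ such that*

$$E_{n+1}(y)\le E_n(y)-\tfrac12R_n+s_nf(y_n,y)\qquad\forall\,n\ge N,\ \forall\,y\in C. \tag{3.4}$$

*Proof.* Let $n\ge2$. Lemma 2.1, applied at steps $n$ and $n-1$, gives

$$\begin{aligned}\langle v_n,y_{n+1}-y\rangle&\le\lambda_n\big(f(y_n,y)-f(y_n,y_{n+1})\big),\\ -\langle v_{n-1},d_n\rangle&\le\lambda_{n-1}\big(f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)\big).\end{aligned}$$

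Add $\lambda_n/\lambda_{n-1}$ times the second inequality to the first, and substitute $v_{n-1}=(v_n-d_n)/\delta_n$:

$$\langle v_n,y_{n+1}-y\rangle\le\lambda_nf(y_n,y)+\frac{\lambda_n}{\delta_n\lambda_{n-1}}\langle v_n-d_n,d_n\rangle+\lambda_n\Delta_n. \tag{3.5}$$

Put $t_n=\delta(1-\delta_{n+1})/(1-\delta)\ge0$ and $s_n=2t_n\lambda_n$, so that $t_n\to\delta$ and $s_n\to2\delta\lambda$. Since $x_n=y_{n+1}-v_n$ and $x_{n+1}=y_{n+1}-\delta_{n+1}v_n$, we obtain from (3.5) and (3.2)

$$\begin{aligned}\frac{\delta}{1-\delta}\big(\|x_{n+1}-y\|^2-\|x_n-y\|^2\big)&=2t_n\langle v_n,y_{n+1}-y\rangle-t_n(1+\delta_{n+1})\|v_n\|^2\\ &\le s_nf(y_n,y)-t_n(1+\delta_{n+1})\|v_n\|^2+\frac{2t_n\lambda_n}{\delta_n\lambda_{n-1}}\langle v_n-d_n,d_n\rangle\\ &\qquad+\frac{\mu t_n\lambda_n}{2\delta_n\lambda_{n+1}}\big(\|d_{n-1}\|^2+\|d_n\|^2\big).\end{aligned}$$

By Lemma 3.1, the last three coefficients tend to $-\theta$, $2$ and $\mu/2$. The expressions they multiply are at most $K^2R_n$ in absolute value, by (3.3). So for all $n$ beyond some $N$ independent of $y$, replacing these coefficients by their limits costs at most $\frac12R_n$. Now add $\frac\kappa2(\|d_n\|^2-\|d_{n-1}\|^2)$ to both sides. The left side becomes $E_{n+1}(y)-E_n(y)$, and completing the square on the right gives

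$$-\theta\|v_n\|^2+2\langle v_n-d_n,d_n\rangle+\frac\mu2\big(\|d_{n-1}\|^2+\|d_n\|^2\big)+\frac\kappa2\big(\|d_n\|^2-\|d_{n-1}\|^2\big)=-R_n.$$

This proves (3.4). □

### 3.1. Weak convergence

The following is [12, Theorem 3.1].

**Theorem 3.1.** *Let $\mathrm{EP}(f)\ne\emptyset$ and let* (A1), (A2), (A3) *and* (A4) *hold. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point of $\mathrm{EP}(f)$.*

*Proof.* Let $u\in\mathrm{EP}(f)$. Then $f(y_n,u)\le0$ by (A1), so (3.4) shows that $E_n(u)$ converges and $R_n\to0$. By (3.3), $v_n\to0$ and $d_n\to0$. Hence $\|x_n-u\|$ converges, and by (3.1), $x_{n+1}-x_n\to0$ and $y_n-x_n\to0$.

Now let $y\in C$ be arbitrary. Since $\{x_n\}$ is bounded, these limits give $E_{n+1}(y)-E_n(y)\to0$. Thus (3.4) yields

$$\liminf_{n\to\infty}f(y_n,y)\ge0\qquad\forall\,y\in C. \tag{3.6}$$

If $x_{n_k}\rightharpoonup x^*$, then $y_{n_k}\rightharpoonup x^*$. So $x^*\in C$, and $x^*\in\mathrm{EP}(f)$ by (3.6) and (A4). By Lemma 2.2, $\{x_n\}$ converges weakly to a solution, and $\{y_n\}$ has the same weak limit. □

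### 3.2. R-linear convergence rate

A sequence $\{z_n\}$ converges *R-linearly* to $u$ if $\limsup_{n\to\infty}\|z_n-u\|^{1/n}<1$. The next theorem is [12, Theorem 3.3], and it contains the strong convergence result [12, Theorem 3.2].

**Theorem 3.2.** *Let $\mathrm{EP}(f)\ne\emptyset$ and let* (A1′), (A2) *and* (A3) *hold. Then* (1.1) *has exactly one solution, and the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge to it R-linearly.*

*Proof.* Let $u\in\mathrm{EP}(f)$. By (A1′), $f(y_n,u)\le-\gamma\|y_n-u\|^2$. For large $n$ we have $s_n\ge\delta\lambda$, so (3.4) gives

$$E_{n+1}(u)\le E_n(u)-D_n,\qquad\text{where } D_n=\tfrac12R_n+\gamma\delta\lambda\|y_n-u\|^2.$$

Since $\|x_n-u\|\le\|y_n-u\|+\|v_n\|+\|d_n\|$, inequality (3.3) gives $E_n(u)\le MD_n$ for a constant $M>1$. Therefore

$$E_{n+1}(u)\le(1-1/M)E_n(u)\quad\text{for large } n.$$

Both $\frac{\delta}{1-\delta}\|x_n-u\|^2$ and $\gamma\delta\lambda\|y_n-u\|^2\le D_n$ are at most $E_n(u)$, so both sequences converge R-linearly to $u$. As $u$ was an arbitrary solution, the solution is unique. □

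**Remark 3.2.** The bounds $\theta<1$ and $\mu<1$ play no role after Lemma 3.1. Both proofs apply to (1.2) with any $\lambda_n>0$ and $\delta_n\in(0,1]$ that satisfy the conclusions of that lemma with $0<\mu<2-1/\theta$. For instance, $\delta_n\equiv(\sqrt5-1)/2$ gives $\theta=\kappa=1$ and covers [6, Algorithm 3.1].

## 4. Application to variational inequalities

Let $F\colon\mathcal H\to\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then (1.1) is the variational inequality for $F$ on $C$, whose solution set we denote by $S$. In Algorithm 3.1 we now have

$$y_{n+1}=P_C(x_n-\lambda_nF(y_n)),\qquad\Delta_n=\langle F(y_{n-1})-F(y_n),d_n\rangle.$$

Condition (A3) is automatic. We call $F$ (strongly) pseudomonotone on $C$ if $f$ is. If $F$ is $L$-Lipschitz on $C$, then (A2) holds with $c_1=c_2=L/2$. So if $S\neq\emptyset$, Theorem 3.2 applies directly to strongly pseudomonotone Lipschitz operators. For weak convergence, (A4) can be replaced by weak continuity of $F$, as in [11] and [12, Theorem 4.1].

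**Theorem 4.1.** *Let $S\ne\emptyset$, and let $F$ be pseudomonotone, Lipschitz and sequentially weakly continuous on $C$. Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $S$.*

*Proof.* In the proof of Theorem 3.1, (A4) served only to deduce $x^*\in S$ from (3.6) and $y_{n_k}\rightharpoonup x^*$. Suppose that $\langle F(x^*),y-x^*\rangle<0$ for some $y\in C$. By continuity, the point $z=x^*+t(y-x^*)$ satisfies $f(z,x^*)>0$ for some small $t\in(0,1)$. For large $k$ we then have $f(z,y_{n_k})>0$, and hence $f(y_{n_k},z)\le0$. It follows that

$$f(y_{n_k},y)\le\langle F(y_{n_k}),y-z\rangle\to(1-t)\langle F(x^*),y-x^*\rangle<0,$$

which contradicts (3.6). □

Fix $\tau>0$ and let $r(x)=x-P_C(x-\tau F(x))$, so that $r(x)=0$ exactly when $x\in S$. The *error bound condition* requires constants $\sigma_1,\sigma_2>0$ such that

$$\operatorname{dist}(x,S)\le\sigma_1\|r(x)\|\quad\text{whenever } x\in C \text{ and } \|r(x)\|\le\sigma_2. \tag{4.1}$$

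The rates under an error bound in [7, Theorem 3] and [12, Theorem 4.3] are proved for modified stepsize rules. Lemma 3.2 allows us to keep the rule of Algorithm 3.1.

**Theorem 4.2.** *Let $S\ne\emptyset$, let $F$ be pseudomonotone and Lipschitz on $C$, and let* (4.1) *hold. Then $\{x_n\}$ and $\{y_n\}$ converge R-linearly to the same point of $S$.*

*Proof.* Let $e_n=\inf_{u\in S}E_n(u)$. By (3.4), $e_{n+1}\le e_n-\frac12R_n$ for large $n$, so $R_n\to0$.

If $z=P_C(w)$, then $z=P_C(z+s(w-z))$ for all $s>0$. Taking $s=\tau/\lambda_n$ gives

$$y_{n+1}=P_C\Big(y_{n+1}-\frac{\tau}{\lambda_n}v_n-\tau F(y_n)\Big).$$

Since $P_C$ is nonexpansive, $\|r(y_n)\|\le2\|d_n\|+\tau\|v_n\|/\lambda_n=O(\sqrt{R_n})$. Then (4.1), (3.1) and (3.3) give $\operatorname{dist}(x_n,S)=O(\sqrt{R_n})$. Hence there is $M>1$ with $e_n\le\frac12MR_n$, and so $e_{n+1}\le(1-1/M)e_n$, for large $n$.

Thus $R_n\le2e_n$ decays geometrically, and so do $\|x_{n+1}-x_n\|$ and $\|y_n-x_n\|$. Both sequences therefore converge R-linearly to a common limit $x^*\in C$, and $r(x^*)=\lim r(y_n)=0$. □

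## 5. Conclusions

Under the hypotheses of [12], the weak and R-linear convergence of the modified golden ratio algorithm both follow from the single inequality (3.4). The condition $\theta>1/(2-\mu)$ is precisely the positive definiteness of the quadratic form behind that inequality. The same inequality handles pseudomonotone Lipschitz variational inequalities under weak continuity or an error bound.
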